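\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Hyp}{\mathscr{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\title{Finite-sample bounds and minimax rates for conditional push-forward
neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional push-forward neural networks (CPFN), introduced by Franco and
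Tedesco, learn a conditional sampler by maximizing a log-likelihood with
bandwidth $\eps$ and offset $\delta$. Their known guarantee is an asymptotic
error bound of order $\sqrt\delta+\sqrt{\eps/\delta}$, for smooth and positive
densities on a convex support. We prove a finite-sample Hellinger oracle
inequality for the same estimator. It holds for every conditional density with
bounded support, and it covers the Monte Carlo loss. It implies strong
consistency and improves the above bound to $\sqrt\delta+\sqrt\eps$. We then
determine the minimax exponent for conditional laws on $\R^q$ that have
smoothness $\beta\le2$ and admit a generator with $k>d/2$ derivatives in the $d$
covariates, with no regularity in the latent variable. There are three regimes.
For instance, if $k\ge d$ and $2\beta\le d-d/k$, the minimax rate is
$n^{-\beta/(4\beta+q+d/k)}$, and the unmodified CPFN attains it up to a constant.
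\end{abstract}

\section{Introduction}

A generative estimator of the law of $Y\in\R^q$ given $X\in\R^d$ is a map
$\varphi(x,u)$ for which $\varphi(x,U)$ imitates $Y\,|\,X=x$, where $U$ is easy
to simulate. \citet{FT} fit such a map by adding a small noise $\eps Z$ to its
output and maximizing the resulting log-likelihood, with an offset $\delta$
inside the logarithm. Their main theorem states that the fitted conditional
density $\hat f$ satisfies
\begin{equation}\label{eq:old}
\limsup_{n\to\infty}\;\E_X^{1/2}\|f_{Y|X}-\hat f\|_{L^1(\Y)}^2
< c_1\sqrt\delta+c_2\sqrt{\eps/\delta},
\end{equation}
provided that the joint density is smooth and positive on a compact convex set.

Three questions are left open. The first is whether the ratio $\eps/\delta$ is
necessary: their experiments use $\delta=10^{-15}$ and start from $\eps=0.05$,
where \eqref{eq:old} is uninformative. The second is what happens with finitely
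many observations and finitely many simulated latent points. The third is
whether the estimator converges at the best possible rate. The main obstacle is
the hypothesis class. It contains networks of every size, it bounds their
smoothness in $x$ only on average, and it places no bound on their oscillation
in $u$.

\paragraph{Literature review}
Apart from \citet{FT}, the closest work is that of \citet{KYL}. Following
\citet{CKKL}, they obtain Hellinger and Wasserstein rates for a sieve maximum
likelihood estimator in a conditional generative model with Gaussian noise.
\citet{KC} reach nearly minimax rates for unconditional densities in a similar
way. These analyses control the size of the network. \citet{CFG} prove optimal
rates for generators trained with the energy loss, for a scalar response and the
$L^2$ distance between conditional distribution functions.

Minimax theory for conditional distributions is developed by \citet{LNB},
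\citet{TY} and \citet{PMK}. They impose regularity on the density, on its
supporting manifold, or on the map $x\mapsto\mathbb P_{Y|X=x}$. \citet{BFR}
relate minimax rates to empirical Hellinger entropy. The model underlying a CPFN
is instead an infinite mixture of smooth regression curves, which may cross one
another. \citet{JG} study maximum likelihood for such mixtures when the curves
are parametric. We are not aware of earlier minimax results in Hellinger or
$L^1$ distance for the nonparametric version considered here.

\paragraph{Our contribution}
Theorem~\ref{thm:oracle} is an oracle inequality for the estimator of
\citet{FT}, with their hypothesis class, kernel and activation. It needs no
smoothness, positivity or boundedness of the density, and no convexity of its
support. Corollary~\ref{cor} deduces strong consistency and removes the division
by $\delta$ in \eqref{eq:old}. Theorem~\ref{thm:minimax} gives the minimax
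exponent for all $k>d/2$ and $0<\beta\le2$. The CPFN attains this exponent
without modification if $k\ge d(1-1/q)$, which always holds for $q\le2$. In the
remaining cases it does so after one norm constraint is added.

\paragraph{A note on the radius of the hypothesis class}
The bound \eqref{eq:old} is stated for a large enough radius $M$ of the class
$\Hyp_M$ defined below. In general this radius must depend on $(\eps,\delta)$.
To see this, let $(X,Y)$ be uniform on the unit disc. Then
$\E[(1-|Y|)_+\,|\,X=x]=1-\frac12\sqrt{1-x^2}$ is not Lipschitz in $x$. Under any
element of $\Hyp_M$, the same conditional expectation is $M$-Lipschitz with
values in $[0,1]$. Such functions form a compact set, so the error in
\eqref{eq:old} is at least some $c(M)>0$ for all $\eps,\delta,n$. In particular,
the smooth generator asserted by Lemma~1 of \citet{FT} need not exist when the
boundary is curved. We do not use that lemma, and we keep the dependence on $M$
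explicit.

\paragraph{Outline of the paper}
Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:end} discusses their limits. The proofs are in
Appendices~\ref{app:one} and~\ref{app:two}, and the auxiliary results are in
Appendix~\ref{app:aux}.

\begin{remark}
Several ideas in the proofs are borrowed. The bounded score for maximum
likelihood over a convex class is due to \citet{vdG}. Its robustness to
misspecification is explained by \citet{BB}, who credit the connection to
W.~Su. Replacing a mixture by a random sparse one is Maurey's method
\citep{Pisier}, and multiscale forms of it appear in entropy bounds for convex
hulls \citep{CKP}. Combining such approximations with code lengths follows
\citet{BHLL}. Classical bounds for general continuous mixtures assume bounded
density ratios \citep{LB,RPM}. We avoid this through Lemma~\ref{lem:code}, where
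the variance of the sparse approximation is pointwise proportional to the density
being approximated. That lemma and the lower bound by crossing curves are the
main new ingredients.
\end{remark}

\section{Presentation of the estimator}\label{sec:method}

\subsection{Generators and hypothesis class}
We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure
of a set. Let $\X\subset\R^d$ be compact and convex, with nonempty interior. As
in \citet{FT}, the $C^k$ norm of $g:\X\to\R^q$ is
$$\|g\|=\sum_{l=1}^q\Big[\max_{\alpha_1+\dots+\alpha_d\le k-1}\sup|D^\alpha g_l|
+\max_{\alpha_1+\dots+\alpha_d=k-1}\operatorname{Lip}(D^\alpha g_l)\Big].$$
We call $g$ a \emph{curve} if $\|g\|<\infty$, whatever the value of $d$. A
\emph{generator} is a Borel map $G:\X\times[0,1]^q\to\R^q$ whose sections
$G_u=G(\cdot,u)$ are curves. Put
$$\G_M=\Big\{G\;:\;\int_{[0,1]^q}\|G_u\|\,du<M\Big\}.$$
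Let $U$ be uniform on $[0,1]^q$. Every random curve has the law of $G_U$ for some
generator $G$, so we may describe generators through random curves. In this
sense $\G_M$ is closed under finite mixtures.

A CPFN is a generator with components
$\varphi_l(x,u)=\sum_{i=1}^r\phi_{i,l}(x)\psi_{i,l}(u)$, where $\phi$ and $\psi$
are feedforward networks with activation $\rho$. The rank, widths and depths are
arbitrary. The hypothesis class $\Hyp_M$ consists of all CPFNs in $\G_M$.

\subsection{Training}
Let $Z$ have density $\kappa$, and let $\kappa_\eps=\eps^{-q}\kappa(\cdot/\eps)$.
Define
$$K_g(x,y)=\kappa_\eps(y-g(x)),\qquad p_G=\int_{[0,1]^q}K_{G_u}\,du.$$
Then $p_G(x,\cdot)$ is the density of $G(x,U)+\eps Z$, with $Z$ independent of
$U$. Given an \textit{iid} sample $\{(x_i,y_i)\}_{i=1}^n$ and independent copies
$U_1,\dots,U_R$ of $U$, the loss is
$$\Loss_n^R(G)=-\frac1n\sum_{i=1}^n\E_{U_1,\dots,U_R}
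\log\Big[\delta+\frac1R\sum_{j=1}^R\kappa_\eps\big(y_i-G(x_i,U_j)\big)\Big].$$
This is the objective of stochastic gradient training when the $R$ latent points
are redrawn at each iteration. We also allow $R=\infty$, with
$\Loss_n^\infty(G)=-\frac1n\sum_i\log[\delta+p_G(x_i,y_i)]$. This is the case
treated in \eqref{eq:old}. The estimator is $\hat f=p_{\hat\varphi}$, where
$\hat\varphi\in\Hyp_M$ is any network with
\begin{equation}\label{eq:quasi}
\Loss_n^R(\hat\varphi)\le\inf_{\varphi\in\Hyp_M}\Loss_n^R(\varphi)+\frac1n.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}
Write $f(x,y)=f_{Y|X}(y\,|\,x)$. We measure errors by the averaged Hellinger
distance,
$$H^2(p,p')=\E_X\int_{\R^q}\big(\sqrt{p(X,y)}-\sqrt{p'(X,y)}\big)^2dy.$$
The error in \eqref{eq:old} is at most $2H(f,\hat f)$. If the generated samples
are clipped to the cube $\Y$ below, their averaged 1-Wasserstein error is also at
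most a constant times $H(f,\hat f)$.

\subsection{An oracle inequality and strong consistency}

\begin{assumption}\label{a:data}
$(X,Y)$ takes values in $\X\times\Y$, where $\Y\subset\R^q$ is a compact cube,
and $Y$ has a conditional density given $X$.
\end{assumption}
\begin{assumption}\label{a:kernel}
$\kappa\in C^\infty(\R^q)$ is a density vanishing outside $[-1,1]^q$.
\end{assumption}
\begin{assumption}\label{a:act}
$k>d/2$ is an integer, and $\rho$ has $k$ continuous derivatives and is not a
polynomial.
\end{assumption}

These assumptions are in force throughout. Let $\Y^+=\Y+[-1,1]^q$ and
$M_0=1+q\max_{y\in\Y^+}|y|$. Set $a=d/k\in(0,2)$, and define the statistical and
simulation errors
\begin{equation}\label{eq:tau}
\tau=\Big(\frac{M^a}{n\,\eps^{\max\{q+a,\,qa\}}}\Big)^{1/\max\{2,\,1+a\}},
\qquad
\sigma=\frac{1}{R\eps^q}\log\log\Big(e^e+\frac1{\delta R\eps^q}\Big),
\end{equation}
with $\sigma=0$ if $R=\infty$.

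\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $\eps,\delta\in(0,1)$, $M\ge M_0$, $1\le R\le\infty$ and $n\ge1$. With
probability at least $1-3\exp(-n^{1/(q+1)})$, every solution of \eqref{eq:quasi}
satisfies
$$H^2(f,\hat f)\le C\Big(\inf_{G\in\G_M}H^2(f,p_G)+\delta+\sigma+\tau\Big),$$
where $C$ depends only on $\X,\Y,k$ and $\kappa$.
\end{theorem}

\begin{corollary}\label{cor}
\textnormal{(i)} Let the parameters depend on $n$ so that $M\to\infty$ and
$\eps,\delta,\sigma,\tau\to0$. Then $H(f,\hat f)\to0$ almost surely.

\textnormal{(ii)} Suppose that $(X,Y)$ has a joint density that is Lipschitz on a
compact convex set and zero outside it. There is $C$, independent of
$\eps,\delta,M,R,n$, with the following property. Let $M\ge M_0$, and assume
either that $M\ge C\eps^{-2k}$, or that $G(x,U)\sim Y\,|\,X=x$ for some
$G\in\G_M$. Then, with the probability given in Theorem~\ref{thm:oracle},
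$$H^2(f,\hat f)\le C(\eps+\delta+\sigma+\tau).$$
In particular, for $R=\infty$ and fixed $\eps,\delta,M$, almost surely
$$\limsup_{n\to\infty}\;\E_X^{1/2}\|f-\hat f\|_{L^1(\R^q)}^2
\le C(\sqrt\delta+\sqrt\eps).$$
\end{corollary}

Part (ii) covers every distribution allowed in \eqref{eq:old}. A very small
offset costs nothing when $R=\infty$, and only an iterated logarithm when $R$ is
finite.

\subsection{Minimax rates}
Now let $\X=[0,1]^d$ and $\Y=[0,1]^q$. For $t\in\R^q$ put
$A_tf(x,y)=\frac12[f(x,y+t)+f(x,y-t)]$. Given $0<\beta\le2$ and $L\ge1$, let
$\mathscr P$ be the class of laws of $(X,Y)$ such that:
\begin{itemize}
\item[(P1)] $X$ has a density with values in $[1/L,L]$;
\item[(P2)] $G(x,U)\sim Y\,|\,X=x$ for some $G\in\G_L$;
\item[(P3)] $H(f,A_tf)\le L|t|^\beta$ for all $t\in\R^q$.
\end{itemize}
Define
$$\Gamma=\begin{cases}
4\beta+q+a, & \text{(I)}\quad k\ge d\ \text{ and }\ 2\beta\le d-a,\\
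2\beta+q+a(2\beta+1), & \text{(II)}\quad k\le d,\\
2\beta+q+d+a(2\beta-d+a), & \text{(III)}\quad k>d\ \text{ and }\ 2\beta>d-a.
\end{cases}$$
The first two expressions agree when $k=d$.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $L$ exceed a constant depending on $d,q,k$. There are $c,C>0$ such that the
following holds for all large $n$.

\textnormal{(i)} Every estimator $\tilde f\ge0$ satisfies
$\sup_{\mathscr P}\E H^2(f,\tilde f)\ge c\,n^{-2\beta/\Gamma}$. In regime
\textnormal{(I)} the same is true with $\E_X\|f-\tilde f\|_{L^1(\Y)}^2$ in place
of $H^2(f,\tilde f)$.

\textnormal{(ii)} Fix $M\ge\max\{L+q,M_0\}$, and choose $\delta,R$ with
$\delta+\sigma\le3\eps^{2\beta}$, for instance $\delta=\eps^{2\beta}$ and
$R\ge\eps^{-q-2\beta}$. In regimes \textnormal{(I)} and \textnormal{(II)}, with
$\eps=n^{-1/\Gamma}$, any measurable solution of \eqref{eq:quasi} satisfies
$$\sup_{\mathscr P}\E H^2(f,\hat f)\le C\,n^{-2\beta/\Gamma},$$
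where $C$ may depend on $M$. If $k<d(1-1/q)$, this assertion refers to the class
$\Hyp_M$ restricted by $\sup_u\|\varphi_u\|<M\eps^{-2\beta}$.

\textnormal{(iii)} In regime \textnormal{(III)}, fix $\eta>0$, take
$\eps=n^{-1/(\Gamma+\eta)}$, and choose $M,\delta,R$ as above. Then
$\sup_{\mathscr P}\E H^2(f,\hat f)\le C_\eta\,n^{-2\beta/(\Gamma+\eta)}$.
\end{theorem}

For example, let $\beta=1$ and $k\ge d\ge3$. The minimax rate is then
$n^{-1/(4+q+d/k)}$, both for $H$ and for the error in \eqref{eq:old}. The CPFN
attains it with $o(n)$ latent points per observation and iteration.

\begin{remark}[Assumptions discussion]
Assumptions~\ref{a:data}--\ref{a:act} follow from those of \citet{FT}, who
require $k>(d+q)/2$. In Theorem~\ref{thm:oracle} the law of $X$ is arbitrary, so
discrete covariates are allowed. The conditional supports may be disconnected.
Condition (P2) says that the model behind $\Hyp_M$ is correct. Condition (P3)
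concerns only the response. With a suitable $L$, it holds for $\beta=1/2$ in the
setting of Corollary~\ref{cor}(ii), and for $\beta=1$ if $\sqrt f$ has a
square-integrable weak gradient in $y\in\R^q$. Condition (P1) enters the upper
bounds only in regime \textnormal{(III)}.
\end{remark}

\section{Conclusions}\label{sec:end}
The CPFN estimator is consistent for all conditional densities with bounded
support. For $k\ge d(1-1/q)$ it also attains the minimax exponent of the model on
which it is built, with no bound on the size of the networks.

Some points remain open. In regime (III) the upper and lower bounds differ by an
arbitrarily small power of $n$. For $k<d(1-1/q)$ we do not know whether the
additional constraint is necessary. Sharpness in $L^1$ is proved only in regime
(I). The optimality statements concern $\mathscr P$; densities that are jointly
smooth in $(x,y)$ may be estimated faster by other methods. Finally, the bandwidth
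depends on $\beta$, and, like \citet{FT}, we do not analyze the algorithm used to
solve \eqref{eq:quasi}.

\begin{thebibliography}{99}\small
\bibitem[Baraud and Birg\'e(2018)]{BB} Y.~Baraud and L.~Birg\'e. Rho-estimators
revisited: general theory and applications. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Barron et~al.(2008)]{BHLL} A.~Barron, C.~Huang, J.~Li and X.~Luo. The MDL
principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in
Honor of Jorma Rissanen}, 2008.
\bibitem[Bilodeau et~al.(2023)]{BFR} B.~Bilodeau, D.~Foster and D.~Roy. Minimax
rates for conditional density estimation via empirical entropy.
\emph{Ann. Statist.}, 51, 2023.
\bibitem[Carl et~al.(1999)]{CKP} B.~Carl, I.~Kyrezi and A.~Pajor. Metric entropy of
convex hulls in Banach spaces. \emph{J. London Math. Soc.}, 60, 1999.
\bibitem[Chae et~al.(2023)]{CKKL} M.~Chae, D.~Kim, Y.~Kim and L.~Lin. A likelihood
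approach to nonparametric estimation of a singular distribution using deep
generative models. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Chai et~al.(2026)]{CFG} J.~Chai, J.~Fan and Y.~Gu. Neural generative
distributional regression. arXiv:2605.02062, 2026.
\bibitem[Franco and Tedesco(2025)]{FT} N.~R.~Franco and L.~Tedesco. Nonparametric
estimation of conditional probability distributions using a generative approach
based on conditional push-forward neural networks. arXiv:2511.14455, 2025.
\bibitem[Glaeser(1963)]{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction
diff\'erentiable. \emph{Ann. Inst. Fourier}, 13, 1963.
\bibitem[Jiang and Guntuboyina(2021)]{JG} H.~Jiang and A.~Guntuboyina. A
nonparametric maximum likelihood approach to mixture of regression.
arXiv:2108.09816, 2021.
\bibitem[Kumar et~al.(2025)]{KYL} S.~Kumar, Y.~Yang and L.~Lin. A likelihood based
approach to distribution regression using conditional deep generative models.
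\emph{ICML}, 2025. arXiv:2410.02025.
\bibitem[Kwon and Chae(2023)]{KC} H.~K.~Kwon and M.~Chae. Minimax optimal density
estimation using a shallow generative model with a one-dimensional latent
variable. arXiv:2305.06755, 2023.
\bibitem[Li and Barron(1999)]{LB} J.~Li and A.~Barron. Mixture density estimation.
\emph{Advances in Neural Information Processing Systems}, 12, 1999.
\bibitem[Li et~al.(2022)]{LNB} M.~Li, M.~Neykov and S.~Balakrishnan. Minimax optimal
conditional density estimation under total variation smoothness.
\emph{Electron. J. Stat.}, 16, 2022.
\bibitem[Park et~al.(2026)]{PMK} S.~Park, K.-S.~Moon and H.~Kim. Minimax rates for
conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.
\bibitem[Pinkus(1999)]{Pinkus} A.~Pinkus. Approximation theory of the MLP model in
neural networks. \emph{Acta Numerica}, 8, 1999.
\bibitem[Pisier(1981)]{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e
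de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Rakhlin et~al.(2005)]{RPM} A.~Rakhlin, D.~Panchenko and S.~Mukherjee. Risk
bounds for mixture density estimation. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem[Talagrand(1988)]{Tal} M.~Talagrand. An isoperimetric theorem on the cube
and the Kintchine--Kahane inequalities. \emph{Proc. Amer. Math. Soc.}, 104, 1988.
\bibitem[Tang and Yang(2025)]{TY} R.~Tang and Y.~Yang. Minimax optimal rates for
regression on manifolds and distributions. arXiv:2506.07504, 2025.
\bibitem[van de Geer(1993)]{vdG} S.~van de Geer. Hellinger-consistency of certain
nonparametric maximum likelihood estimators. \emph{Ann. Statist.}, 21, 1993.
\bibitem[van der Vaart and Wellner(1996)]{VW} A.~van der Vaart and J.~Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:one}
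We begin with notation. Let $\mu$ be the product of $\mathbb P_X$ and Lebesgue
measure, restricted to $\X\times\Y$. Let $P$ and $P_n$ be the true and empirical
expectations, and put $\out(p)=\E_X\int_{\R^q\setminus\Y}p(X,y)\,dy$. Constants
$c,C$ may change from line to line. A \emph{code} is a nonrandom countable indexed
family of objects, with \emph{lengths} $\ell\ge0$ satisfying $\sum e^{-\ell}\le1$.

We use the Kolmogorov--Tikhomirov bound \citep[Theorem~2.7.1]{VW}: for all $s,T>0$,
\begin{equation}\label{eq:KT}
\{g:\|g\|\le T\}\text{ has a uniform $s$-net of log-cardinality at most }
C(T/s)^{d/k}.
\end{equation}
For $F\in\G_M$, let $t_u$ be the least $t\in\{1,2,4,\dots\}$ with $\|F_u\|\le tM$.
Then $t_u\le1+2\|F_u\|/M$, so $\int t_u\,du\le3$. For a Borel set
$I\subset[0,1]^q$ put $p_I=\int_IK_{F_u}du$. Except in Lemma~\ref{lem:code}, this
notation refers to $F=\hat\varphi$.

In Steps 1--3, $\tau\in(0,1]$ and $z\in[1,n\tau]$ are arbitrary. Fix a nonrandom
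$G\in\G_M$ and put
$$\theta=\tau+\delta+\sigma,\qquad \Err=H^2(f,p_G)+\theta,\qquad
C_0=32\|\kappa\|_\infty|\Y^+|.$$
Our aim is $H^2(f,\hat f)\le C\Err$. Since $H^2\le2$, we may assume
$C_0\theta\le1/2$. Let $G^*\in\G_M$ be the mixture of $G$, with weight
$1-C_0\theta$, and of a constant curve uniformly distributed on $\Y^+$. Put
$p^*=p_{G^*}$ and $w=\delta+p^*$. We have $H^2(p_G,p^*)\le2C_0\theta$, and hence
\begin{equation}\label{eq:ref}
32\|\kappa\|_\infty\theta\le p^*\le w\le Cp^*\ \text{ on }\X\times\Y,\qquad
\out(p^*)+\int(\sqrt f-\sqrt w)^2d\mu\le C\Err.
\end{equation}
Finally, let $E=\{f\le4w\}$, and for $v\ge0$ on $\X\times\Y$ define
$$\Psi_v=\frac{v-w}{v+w}\in[-1,1],\qquad \Delta(v)=\int\frac{(v-w)^2}{v+w}\,d\mu.$$

\paragraph{Step 1} \textit{We have
$P_n\Psi_{\delta+\hat f}\ge-C\theta P_n(1/w)-1/n$.}

\begin{proof}
Let $\bar G\in\G_M$ be the equal mixture of $\hat\varphi$ and $G^*$, with density
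$\bar p=(\hat f+p^*)/2$. Jensen's inequality, \eqref{eq:quasi} and
Lemma~\ref{lem:net} give
$$\Loss_n^\infty(\hat\varphi)\le\Loss_n^R(\hat\varphi)\le\Loss_n^R(\bar G)+1/n.$$
We claim that $\Loss_n^R(\bar G)\le\Loss_n^\infty(\bar G)+C\theta P_n(1/w)$. Let
$R<\infty$ and fix a point of $\X\times\Y$. The Monte Carlo average $\bar p_R$ at
this point is an average of $R$ \textit{iid} variables in
$[0,\|\kappa\|_\infty\eps^{-q}]$ with mean $\bar p$. Put
$$W=\frac{\delta+\bar p_R}{\delta+\bar p},\qquad
\nu=\frac{R\eps^q\bar p}{\|\kappa\|_\infty}
\ge16\log\log\Big(e^e+\frac1{\delta R\eps^q}\Big),$$
where the inequality follows from \eqref{eq:ref}. Then $\E W=1$ and
$\operatorname{Var}W\le1/\nu$, and Chernoff's bound gives
$\mathbb P(W<1/2)\le e^{-\nu/8}$. For $W\ge1/2$ we have $-\log W\le1-W+(1-W)^2$,
and the right side is nonnegative for $W<1/2$. In all cases,
$$-\log W\le\log(1+\bar p/\delta)\le\log(1+\nu\|\kappa\|_\infty)
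+\log\Big(1+\frac1{\delta R\eps^q}\Big)\le Ce^{\nu/16}.$$
Thus $-\E\log W\le1/\nu+Ce^{-\nu/16}\le C/\nu\le C\theta/w$, which proves the
claim. To finish, note that
$\Loss_n^\infty(\bar G)-\Loss_n^\infty(\hat\varphi)
=P_n\log(1+\Psi_{\delta+\hat f})\le P_n\Psi_{\delta+\hat f}$.
\end{proof}

\paragraph{Step 2} \textit{Let $\mathcal V$ be a code of nonnegative integrable
functions, and let $\mathcal T$ be a code of measurable subsets of $\X\times\Y$.
With probability at least $1-3e^{-z}$, for all $S\in\mathcal T$ and
$v\in\mathcal V$,}
\begin{align}
P_n(\theta/w+\one_{E^c})&\le C\Err,\label{eq:a}\\
P_n(\one_{E\cap S}/w)&\le8\mu(S)+C\,\frac{\ell(S)+z}{n\tau},\label{eq:b}\\
P_n\Psi_v&\le\frac12\int(v-w)\,d\mu-\frac14\Delta(v)+C\Err+\frac{8\ell(v)}n.
\label{eq:c}
\end{align}

\begin{proof}
If $|W|\le1$, then $\log Pe^W\le PW+PW^2$. By Markov's inequality,
\begin{equation}\label{eq:exp}
P_nW\le PW+PW^2+s/n\quad\text{with probability at least }1-e^{-s}.
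\end{equation}
Put $\xi=\sqrt f-\sqrt w$. On $E^c$ we have $f\le4\xi^2$, so $P(E^c)\le C\Err$.
Since $\theta/w\le C$, also $P(\theta/w)\le4\theta|\Y|+CP(E^c)\le C\Err$. Applying
\eqref{eq:exp} to $W=c(\theta/w+\one_{E^c})\in[0,1]$ with $s=z$ gives
\eqref{eq:a}.

For \eqref{eq:b}, use $W=c\tau\one_{E\cap S}/w\in[0,1]$ with $s=\ell(S)+z$, note
that $P(\one_{E\cap S}/w)\le4\mu(S)$, and take a union bound.

For \eqref{eq:c}, use $W=\Psi_v/8$ with $s=\ell(v)+z$ and take a union bound. It
remains to estimate $P(\Psi_v+\Psi_v^2/8)$. We have
$$w\Psi_v=\tfrac12(v-w)-\tfrac12(v+w)\Psi_v^2,\qquad
\int w\Psi_v^2\,d\mu\le\Delta(v),\qquad f=w+2\xi\sqrt w+\xi^2.$$
Since $|\Psi_v+\Psi_v^2/8|\le2|\Psi_v|$ and
$4|\xi\sqrt w\,\Psi_v|\le w\Psi_v^2/8+32\xi^2$, it follows that
$$P(\Psi_v+\Psi_v^2/8)\le\frac12\int(v-w)\,d\mu
-\Big(\frac12-\frac18-\frac18\Big)\Delta(v)+34\int\xi^2d\mu.$$
Now apply \eqref{eq:ref} and $z/n\le\tau$.
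\end{proof}

Call $v$ \emph{representable} if there is a random element $V$ of $\mathcal V$
such that, pointwise on $\X\times\Y$,
$$\mathbf EV=v,\qquad\mathbf{Var}\,V\le C\tau v,\qquad\text{and}\qquad
\mathbf E\,\ell(V)\le Cn\tau.$$
Bold symbols refer to auxiliary randomness, with the data held fixed. The law of
$V$ may depend on the data.

\paragraph{Step 3} \textit{On the event of Step 2, suppose that $\hat f=p'+p''$
with $p',p''\ge0$, and that some representable $v$ satisfies}
\begin{equation}\label{eq:split}
v\ge\delta+p',\qquad\int(v-p')\,d\mu\le C\theta,\qquad
P_n(\one_Ep''/w)\le C\tau+\tfrac18\out(\hat f).
\end{equation}
\textit{Then $H^2(f,\hat f)\le C\Err$.}

\begin{proof}
Since $\Psi_v=1-2w/(v+w)$ and $\mathbf EV=v$,
$$\Psi_v-\mathbf E\Psi_V=\mathbf E\,\frac{2w(V-v)^2}{(v+w)^2(V+w)}
\le\frac{2\,\mathbf{Var}\,V}{(v+w)^2}\le\frac{C\tau}w.$$
Average \eqref{eq:c} over $V$, and use \eqref{eq:a} and the convexity of $\Delta$.
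This gives
$$P_n\Psi_v\le\frac12\int(v-w)\,d\mu-\frac14\Delta(v)+C\Err.$$
The map $v\mapsto\Psi_v$ is increasing with slope at most $2/w$. Hence
$\Psi_{\delta+\hat f}\le\Psi_v+2\one_{E^c}+2\one_Ep''/w$. Step~1, \eqref{eq:a} and
\eqref{eq:split} now yield $P_n\Psi_v\ge-C\Err-\frac14\out(\hat f)$.

Both $\hat f$ and $p^*$ have total mass one. By \eqref{eq:ref} and
\eqref{eq:split},
$$\int(v-w)\,d\mu\le C\Err-\out(\hat f)-\int p''d\mu.$$
Together these bounds show that $\Delta(v)+\out(\hat f)+\int p''d\mu\le C\Err$. The
conclusion follows from
$$H^2(f,\hat f)\le\out(\hat f)+3\int(\sqrt f-\sqrt w)^2d\mu+3\Delta(v)
+3\int|v-\hat f|\,d\mu$$
and $|v-\hat f|\le(v-p')+p''$.
\end{proof}

From now on $\tau$ is given by \eqref{eq:tau}, and $z=n^{1/(q+1)}$. We may assume
$\tau\le1$. If $a\le1$, then $n\tau\ge\sqrt n\ge z$. If $a>1$, then \eqref{eq:tau}
gives
\begin{equation}\label{eq:z}
n\tau\eps^q\ge\Big(\frac M{\tau\eps}\Big)^a\ge n^{1/(q+1)}=z,
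\end{equation}
because each of $1+a$, $q+a$ and $qa$ is at most $a(q+1)$.

\paragraph{Step 4} \textit{Let $a>1$. For a suitable $\mathcal T$, on the event of
Step 2, we have $P_n(\one_EK_g/w)\le C\tau t$ whenever $t>1/\tau$ is a power of two
and $\|g\|\le tM$.}

\begin{proof}
Put $\X\times\Y$ in $\mathcal T$ with length $1$. Then \eqref{eq:b} gives
$P_n(\one_EK_g/w)\le C\eps^{-q}$, which settles the case $\tau t>\eps^{-q}$.

If $1<\tau t\le\eps^{-q}$, put $s=\eps(\tau t)^{1/q}$. By \eqref{eq:KT} and
\eqref{eq:tau}, the ball of radius $tM$ has an $s$-net of log-cardinality at most
$$C\Big(\frac M{\tau\eps}\Big)^a(\tau t)^{a-a/q}
\le C\Big(\frac M{\tau\eps}\Big)^a\eps^{-(qa-q-a)_+}\,\tau t
=C\,(n\tau\eps^q)\,\tau t.$$
For each net point $g'$, put the tube
$S=\{(x,y)\in\X\times\Y:|y-g'(x)|\le2s\}$ in $\mathcal T$, with length
$C'(n\tau\eps^q)\tau t$. Since $n\tau\eps^q\ge1$ and $\tau t>1$ runs through a
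geometric sequence, this is a code when $C'$ is large.

Every $g$ in the ball satisfies $K_g\le C\eps^{-q}\one_S$ on $\X\times\Y$ for one
of these tubes, and $\mu(S)\le4^q\eps^q\tau t$. Now apply \eqref{eq:b} and
\eqref{eq:z}.
\end{proof}

\paragraph{Step 5} \textit{Conclusion of the proof of Theorem~\ref{thm:oracle}.}

\begin{proof}
Choose $G$ so that $H^2(f,p_G)$ is within $\theta$ of the infimum. Let
$\mathcal V$ be the code of Lemma~\ref{lem:code}, with $\delta$ added to each
function. Take $I=[0,1]^q$ if $a\le1$, and $I=\{u:t_u\le1/\tau\}$ if $a>1$. Then
$\int_It_u^a\,du\le3\tau^{-(a-1)_+}$. By \eqref{eq:tau}, the expected length in
Lemma~\ref{lem:code} is at most $Cn\tau$. So $v=\delta+p_I$ is representable.

Put $p'=p_I$ and $p''=p_{I^c}$. If $a\le1$ then $p''=0$. If $a>1$, integrating
Step~4 over $I^c$ gives $P_n(\one_Ep''/w)\le C\tau\int t_u\,du\le C\tau$. In both
cases Step~3 applies.
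\end{proof}

\paragraph{Step 6} \textit{Proof of Corollary~\ref{cor}.}

\begin{proof}
The failure probabilities in Theorem~\ref{thm:oracle} are summable, so by the
Borel--Cantelli lemma it suffices to bound the infimum. Let $\nu_x$ be the law of
$G(x,U)$. Convolution contracts the total variation norm, and therefore
\begin{equation}\label{eq:approx}
H^2(f,p_G)\le\E_X\|f(X,\cdot)-f(X,\cdot)*\kappa_\eps\|_{L^1}
+\E_X\|f(X,\cdot)-\nu_X\|_{\mathrm{TV}}.
\end{equation}

(i) The first term tends to zero with $\eps$, by dominated convergence.
Approximate $x\mapsto f(x,\cdot)$ in $L^1(\mathbb P_X;L^1)$ by a simple function
equal to a density $f_i$ on $B_i$, where the $B_i$ partition $\X$ and each $f_i$ is
supported in $\Y$. Choose compact sets $B_i'\subset B_i$ carrying almost all of
$\mathbb P_X$. Choose smooth functions $\chi_i$ equal to $1$ on $B_i'$ and to $0$
on the other $B_j'$. Let $G(x,u)=\sum_i\chi_i(x)\gamma_i(u)$, where
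$\gamma_i(U)\in\Y$ has density $f_i$. Then $G\in\G_M$ for all large $M$, and the
second term of \eqref{eq:approx} is as small as we wish.

(ii) The assumption gives $\|f_{XY}(\cdot+t)-f_{XY}\|_{L^1}\le C|t|$ for
$t\in\R^{d+q}$. So the first term of \eqref{eq:approx} is at most $C\eps$. If an
exact generator lies in $\G_M$, the second term vanishes.

Otherwise, use the construction in (i) with the cubes $Q$ of a grid of mesh
$\eps$, and with the laws of $Y$ given $X\in Q$. If $\bar f_{XY}$ is obtained by
averaging $f_{XY}$ in $x$ over each cube, this simple function has error at most
$2\|f_{XY}-\bar f_{XY}\|_{L^1}\le C\eps$. Take $\chi_Q$ supported in $Q$ and equal
to $1$ at distance more than $\eps^2$ from $\partial Q$, with derivatives of order
$j$ bounded by $C\eps^{-2j}$. The discarded layers have probability at most
$C\eps$, since $X$ has a bounded density. Finally, $\|G_u\|\le C\eps^{-2k}$.
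\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:two}
We continue the numbering of the steps. In the upper bounds, constants may also
depend on $\beta,L,M,\eta$.

\paragraph{Step 7} \textit{For every law in $\mathscr P$, some $G\in\G_M$ satisfies
$H^2(f,p_G)\le C\eps^{2\beta}$. Moreover, part \textnormal{(ii)} holds.}

\begin{proof}
Subtract $\eps Z'$ from the random curve in (P2), where $Z'$ is an independent copy
of $Z$. The resulting generator $G$ lies in $\G_{L+q}$. As $Z-Z'$ is symmetric,
$p_G=\E A_{\eps(Z-Z')}f$. Convexity of $H^2$ and (P3) give
$H^2(f,p_G)\le L^2(2\eps)^{2\beta}$.

If $k\ge d(1-1/q)$, then $qa\le q+a$. In regimes (I) and (II), substituting
$n=\eps^{-\Gamma}$ in \eqref{eq:tau} gives $\tau\le C\eps^{2\beta}$. The result
follows from Theorem~\ref{thm:oracle} and $H^2\le2$.

If $k<d(1-1/q)$, then $a>1$. Use Steps 1--3 with $\tau=\eps^{2\beta}$ and
$z=n\tau=\tau^{-a}\eps^{-q-a}$. In $G$, replace by zero all curves of norm above
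$M/(2\tau)$. These have mass at most $2\tau$, so $\Err\le C\tau$ still holds. The
mixture $\bar G$ obeys the additional constraint, so Step~1 remains valid by the
last assertion of Lemma~\ref{lem:net}. Now $t_u\le2/\tau$, so
$\int t_u^a\,du\le C\tau^{1-a}$. By Lemma~\ref{lem:code}, $v=\delta+\hat f$ is
representable, and Step~3 applies with $p''=0$.
\end{proof}

\paragraph{Step 8} \textit{Part \textnormal{(iii)} holds.}

\begin{proof}
Here $a<1$. We use Steps 1--3 with $G$ from Step~7 and
$$\tau=\eps^{2\beta},\qquad z=\eps^{-a},\qquad T=\eps^{d-a}/\tau\ge1,
\qquad\text{so that}\qquad n\tau=T^a\eps^{-q-d-\eta}.$$
Since $\Err\le C\tau$ and $e^{-z}\le C\tau$, it suffices to verify
\eqref{eq:split}.

Let $I=\{u:t_u>T\}$. Then $\int_It_u^a\,du\le3T^{a-1}$, so Lemma~\ref{lem:code}
represents $p_I$ with expected length at most $CT^a\eps^{-q-d}\le Cn\tau$.

Partition $\X$ into cubes $Q$ of side $1/\lceil T^{1/k}\rceil$, so that
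$|Q|\asymp T^{-a}$. Consider $g=\hat\varphi_u$ with $u\notin I$. Let $g_Q$ be its
restriction to $Q$, with the argument rescaled to $[0,1]^d$. The derivatives of
order $k-1$ of $g_Q$ have Lipschitz constants at most $\|g\|/T\le M$. Hence $g_Q$
differs from its Taylor polynomial of degree $k-1$ at the centre by a function of
norm at most $C$.

Call $(u,Q)$ \emph{tame} if all coefficients of this polynomial are at most $B$ in
absolute value, and \emph{wild} otherwise. The constant $B$ is chosen below.
Summing $\one_QK_g$ over $Q$ and integrating over $u\notin I$, we obtain
$\hat f=p_I+p_{\rm tame}+p_{\rm wild}$.

\emph{Wild pairs.} Polynomials of degree less than $k$ whose largest coefficient
has modulus one form a compact set, and each has a null zero set. So the measure of
$\{x\in[0,1]^d:|\pi(x)|\le s\}$ tends to zero as $s\to0$, uniformly over such
polynomials $\pi$. Consequently, for a wild pair,
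$$\big|\{x\in Q:\ g(x)\in\Y+[-3,3]^q\}\big|\le\gamma_B|Q|,\qquad
\text{where }\gamma_B\to0\text{ as }B\to\infty.$$
By (P1), $\out(\one_QK_g)\ge(1-\gamma_B)|Q|/L$.

Discretize the Taylor coefficients and apply \eqref{eq:KT} to the remainder. This
shows that the restrictions to $Q$ of the ball $\{\|g\|\le TM\}$ have an $\eps$-net
of log-cardinality at most $C\log(T/\eps)+C\eps^{-a}\le C\eps^{-a}$. Let
$\mathcal T$ consist of the tubes $\{(x,y)\in Q\times\Y:|y-g'(x)|\le2\eps\}$, over
all $Q$ and all net points $g'$, with common length $C\eps^{-a}$. The tube $S$ of a
wild pair has $\mu(S)\le C\eps^q\gamma_B|Q|$. By \eqref{eq:b},
$$P_n(\one_E\one_QK_g/w)\le C\gamma_B|Q|+\frac{C\eps^{-q-a}}{n\tau}
\le C(\gamma_B+\eps^{d-a})|Q|,$$
with $C$ independent of $B$. For a large fixed $B$ and small $\eps$, this is at
most $\frac18\out(\one_QK_g)$. Therefore
$P_n(\one_Ep_{\rm wild}/w)\le\frac18\out(\hat f)$.

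\emph{Tame pairs.} Now $\|g_Q\|\le C$. Divide each $Q$ into $\lceil1/\eps\rceil^d$
equal cubes $Q'$, and divide $\Y$ into $\lceil1/\eps\rceil^q$ equal cubes $Q''$.
Let $g^0$ be, on each $Q'$, the Taylor polynomial of $g$ of degree $k-1$ at the
centre. Then
$$|g-g^0|/\eps\le s_u:=C\eps^{k-1}\|g\|/T,$$
and $s_u\le1$ for small $\eps$, because $k\ge2$. Take $\chi\in C_c^\infty(\R^q)$
with $\chi\ge0$ and $\chi=1$ on $[-2,2]^q$. Then
$$K_g(x,y)\le\eps^{-q}(\kappa+Cs_u\chi)\big((y-g^0(x))/\eps\big).$$
Adding these majorants over the tame pairs gives a function
$\tilde p\ge p_{\rm tame}$. Integrating in $y$ over $\R^q$, and using $k-1\ge d$,
we find
$$\int(\tilde p-p_{\rm tame})\,d\mu\le C\eps^{k-1}/T=C\tau\eps^{k-1-d+a}\le C\tau.$$

Rescale a box $Q'\times Q''$ to $[0,1]^{d+q}$. There $(y-g^0(x))/\eps$ is a
polynomial whose nonconstant coefficients are at most $C$. Hence $\eps^q\tilde p$
has $C^j$ norm at most $C_j$ on each rescaled box, for every $j$. Apply
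\eqref{eq:KT} in dimension $d+q$, with smoothness $j$ and accuracy $\tau\eps^q$.
For a large fixed $j$, the log-cardinality per box is at most $C\eps^{-\eta}$.

There are at most $CT^a\eps^{-d-q}$ boxes. So some member $v_1$ of a nonrandom
family of at most $e^{Cn\tau}$ nonnegative functions satisfies
$\tilde p\le v_1\le\tilde p+2\tau$ on $\X\times\Y$. Form $\mathcal V$ by adding
$\delta$ and a member of this family to each function of Lemma~\ref{lem:code}, and
increase all lengths by $Cn\tau$. Then $v=\delta+p_I+v_1$ is representable, and
\eqref{eq:split} holds with $p'=p_I+p_{\rm tame}$ and $p''=p_{\rm wild}$.
\end{proof}

We turn to the lower bound. The construction superposes $N$ families of parallel
curves, with different slopes and total mass $m$. Each family is perturbed
separately. The perturbations overlap in space, but the different slopes make them
nearly orthogonal.

Let $X$ be uniform. Put $\zeta=\min\{2\beta,d-a\}$ if $a\le1$, and $\zeta=0$ if
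$a>1$. In all three regimes,
\begin{equation}\label{eq:Gamma}
\Gamma=2\beta+q+a(2\beta+1)+(1-a)\zeta.
\end{equation}
For a small $h>0$ and a small constant $c_0\in(0,1)$, set
$$J=\lceil c_0h^{-\zeta/d}\rceil,\quad N=J^d,\quad
m=2^{-d-1}Nh^{2\beta}\le\tfrac12,\quad\lambda_1=m^{1/k},\quad\lambda_0=(mh)^{1/k}.$$
Fix densities $\varrho_0,\varrho_1$ that are fourth powers of smooth functions with
disjoint compact supports in $(0,1)^q$. We may arrange, for some $r>0$ and some cube
$\mathcal B$, that the supports are at distance more than $r$ from $\partial\Y$, and
that $\varrho_0$ equals a constant $\varrho_*>0$ on $\mathcal B^{4r}$. Here
$\mathcal B^s$ denotes the $s$-neighbourhood of $\mathcal B$.

Let $\vartheta$ be smooth and $1$-periodic, with $\vartheta(s)=s$ on $[0,1/2]$. For
$\nu\in\{0,\dots,J-1\}^d$ define the curve
$$s_\nu(x)=h^{1-1/k}\sum_{l=1}^d\nu_l\,\vartheta(x_l/\lambda_1)\,e_1,$$
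where $e_1$ is the first basis vector of $\R^q$. Since $J-1\le c_0h^{-(1-1/k)}$, we
have $|s_\nu|\le r$ for small $c_0$, and $\|s_\nu\|\le C/m$. Choose
$\asymp\lambda_0^{-d}$ disjoint cubes $Q=x_Q+\lambda_0(0,1)^d\subset\X$ on which the
fractional part of every $x_l/\lambda_1$ lies in $[0,1/2]$. On such a cube,
\begin{equation}\label{eq:slope}
s_\nu(x_Q+\lambda_0x')=s_\nu(x_Q)+h(\nu\cdot x')\,e_1.
\end{equation}

Choose also $\asymp h^{-q}$ disjoint cubes $y_i+h(0,1)^q\subset\mathcal B$. Take
nonzero $\chi\in C_c^\infty((0,1)^d)$ and $b_0\in C_c^\infty((0,1)^q)$, with
$0\le\chi\le1$ and with $b=\partial_1^db_0$ bounded by $1/2$ in absolute value.
Define
\begin{align*}
f_0(x,y)&=(1-m)\varrho_1(y)+\frac mN\sum_\nu\varrho_0(y-s_\nu(x)),\\
F_\omega(x,y)&=\frac{m\varrho_*}N\sum_{Q,\nu,i}\omega_{Q,\nu,i}\;
\chi\Big(\frac{x-x_Q}{\lambda_0}\Big)\,b\Big(\frac{y-s_\nu(x)-y_i}h\Big),
\end{align*}
and $f_\omega=f_0+F_\omega$. By \eqref{eq:Gamma}, the number of coefficients is
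\begin{equation}\label{eq:D}
D\asymp N\lambda_0^{-d}h^{-q}\asymp h^{2\beta-\Gamma}.
\end{equation}
The function $F_\omega$ vanishes for $y\notin\mathcal B^r$, and $f_0=m\varrho_*$ for
$y\in\mathcal B^{3r}$. For $\omega\in\{-1,1\}^D$ we have $|F_\omega|\le m\varrho_*/2$.

\paragraph{Step 9} \textit{For all $\omega\in\R^D$,}
\begin{equation}\label{eq:bessel}
\|F_\omega\|_{L^2}^2+h^4\|\nabla_y^2F_\omega\|_{L^2}^2
\le\frac{Cm^2}{ND}\sum_{Q,\nu,i}\omega_{Q,\nu,i}^2.
\end{equation}

\begin{proof}
Fix $Q$ and use the variables $x'=(x-x_Q)/\lambda_0$ and $y'=y/h$. By
\eqref{eq:slope},
$$F_\omega=\frac{m\varrho_*}N\chi(x')\sum_\nu B_\nu\big(y'-(\nu\cdot x')e_1\big),
\qquad B_\nu=\partial_1^dB_\nu^0.$$
Here $B_\nu^0$ is a combination of disjointly supported translates of $b_0$, with
coefficients $\omega_{Q,\nu,i}$.

Take the Fourier transform in $y'$, with frequency $\xi$. For $\xi_1\ne0$, the
functions $e^{-\mathrm i\xi_1\nu\cdot x'}$ are orthogonal on every cube of side
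$2\pi/|\xi_1|$. Covering $[0,1]^d$ by such cubes gives
$$\int_{[0,1]^d}\Big|\sum_\nu\widehat B_\nu(\xi)e^{-\mathrm i\xi_1\nu\cdot x'}\Big|^2dx'
\le\Big(1+\frac{2\pi}{|\xi_1|}\Big)^d\sum_\nu|\widehat B_\nu(\xi)|^2
\le C\sum_\nu\big(|\widehat B_\nu(\xi)|^2+|\widehat{B_\nu^0}(\xi)|^2\big).$$
Integrate in $\xi$, use Plancherel's identity and the disjoint supports, and sum
over $Q$. The change of variables contributes $\lambda_0^dh^q\asymp N/D$. This
bounds the first term of \eqref{eq:bessel}. For the second term, replace $b_0$ by
its second derivatives.
\end{proof}

\paragraph{Step 10} \textit{For $\omega\in\{-1,1\}^D$, the law with conditional
density $f_\omega$ belongs to $\mathscr P$.}

\begin{proof}
We first check (P2). For $|s|\le1$, the map
$y\mapsto y+s\,\partial_1^{d-1}b_0(y)e_1$ is a diffeomorphism of $[0,1]^q$ with
Jacobian $1+sb\ge1/2$. Its inverse $S_s$ is smooth jointly in $(s,y)$, and it
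pushes the uniform law to the density $1+sb$.

With probability $1-m$, draw a constant curve from $\varrho_1$. Otherwise draw
$\nu$ uniformly, and draw $W\sim\varrho_0$ independently. If $W$ lies in none of the
cubes $y_i+h(0,1)^q$, take the curve $s_\nu+W$. If it lies in the $i$th cube, take
$$x\mapsto s_\nu(x)+y_i+hS_{s(x)}\Big(\frac{W-y_i}h\Big),\qquad
s(x)=\sum_Q\omega_{Q,\nu,i}\,\chi\Big(\frac{x-x_Q}{\lambda_0}\Big).$$
The value of this random curve at $x$ has density $f_\omega(x,\cdot)$. The curves in
the component of mass $m$ have norm at most $C(1/m+h\lambda_0^{-k})\le C/m$. So the
expected norm is at most $C$.

We now check (P3). Since $H^2\le2$, we may assume $|t|\le r$. If $\varrho=\gamma^4$
with $\gamma\in C_c^\infty$, Taylor's formula gives
$|A_t\varrho-\varrho|\le C|t|^2(|\gamma|+|t|)^2$. Treating the cases
$|\gamma|\ge|t|$ and $|\gamma|<|t|$ separately, we get
$|\sqrt{A_t\varrho}-\sqrt\varrho|\le C|t|^2$. By convexity,
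$H^2(f_0,A_tf_0)\le C|t|^4$.

For $y\notin\mathcal B^{2r}$, both $F_\omega$ and $A_tF_\omega$ vanish. For
$y\in\mathcal B^{2r}$, we have $f_0=A_tf_0$ and $f_\omega\ge m\varrho_*/2$. Hence, by
\eqref{eq:bessel},
$$H^2(f_\omega,A_tf_\omega)\le C|t|^4+\frac Cm\|F_\omega-A_tF_\omega\|_{L^2}^2
\le C|t|^4+Ch^{2\beta}\min\{1,|t|/h\}^4\le C|t|^{2\beta}.$$
\end{proof}

\paragraph{Step 11} \textit{Part \textnormal{(i)} holds.}

\begin{proof}
Let $\omega$ be uniform on $\{-1,1\}^D$, and put $\Omega=\X\times\mathcal B^{2r}$ and
$\Sigma=(\E_\omega F_\omega^2)^{1/2}$. At most $N$ terms of $F_\omega$ are nonzero at
any point, so $\Sigma\le Cm/\sqrt N$. Also $\int\Sigma^2\ge cm^2/N$. Khintchine's
inequality $\E_\omega|F_\omega|\ge c\Sigma$ therefore gives
$$\E_\omega\|F_\omega\|_{L^1(\Omega)}\ge c\int\Sigma\ge cm/\sqrt N.$$

Fix $p\in L^1(\Omega)$ and put $\Phi(\omega)=\|f_\omega-p\|_{L^1(\Omega)}$. Since
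$\Phi(\omega)+\Phi(-\omega)\ge2\|F_\omega\|_{L^1(\Omega)}$, we have
$\E\Phi\ge2c_1m/\sqrt N$ for some $c_1>0$. The function $\Phi$ is convex on $\R^D$.
By \eqref{eq:bessel}, it is $\Lambda$-Lipschitz for the Euclidean norm, with
$\Lambda=Cm/\sqrt{ND}$. For any such function, the inequality of \citet{Tal} gives
$\mathbb P(|\Phi-\E\Phi|\ge s\Lambda)\le Ce^{-cs^2}$ with universal constants. Thus,
uniformly in $p$,
\begin{equation}\label{eq:small}
\mathbb P_\omega\big(\|f_\omega-p\|_{L^1(\Omega)}\le c_1m/\sqrt N\big)\le Ce^{-cD}.
\end{equation}

We conclude with Fano's argument. Let $\mathbb Q_1$ be the joint law of $\omega$ and
a sample from $f_\omega$. Let $\mathbb Q_0$ be the joint law of $\omega$ and an
independent sample from $f_0$. By \eqref{eq:bessel},
$$D_{\rm KL}(\mathbb Q_1\|\mathbb Q_0)\le n\max_\omega\int F_\omega^2/f_0
\le Cnh^{2\beta}.$$
Let $\mathcal A$ be the event
$\|f_\omega-\tilde f\|_{L^1(\Omega)}\le c_1m/\sqrt N$. By \eqref{eq:small},
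$\mathbb Q_0(\mathcal A)\le Ce^{-cD}$. The data processing inequality then yields
$$\mathbb Q_1(\mathcal A)\le\frac{Cnh^{2\beta}+\log2}{cD-\log C}.$$
By \eqref{eq:D}, this is at most $1/2$ if $h=c_2n^{-1/\Gamma}$, with $c_2$ small and
$n$ large.

Write $H=H(f_\omega,\tilde f)$. Since $\int_\Omega f_\omega\le m$, the
Cauchy--Schwarz inequality gives
$\|f_\omega-\tilde f\|_{L^1(\Omega)}\le H^2+2H\sqrt m$. Outside $\mathcal A$ this
forces $H\ge c\sqrt{m/N}\ge ch^\beta$, which proves the Hellinger bound.

In regime (I) we have $\zeta=2\beta$, so $m\asymp1$. Then, outside $\mathcal A$, the
$L^1$ distance itself is at least $ch^\beta$. Jensen's inequality gives the last
assertion.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{lemma}[Sparse representation with proportional variance]\label{lem:code}
Let $\eps,\tau\in(0,1]$ and $M\ge1$. There is a code of bounded nonnegative
functions with the following property. For every $F\in\G_M$ and every Borel set
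$I\subset[0,1]^q$, some random element $V$ of the code satisfies, pointwise,
$$\mathbf EV=p_I,\qquad\mathbf{Var}\,V\le C\tau p_I,\qquad\text{and}\qquad
\mathbf E\,\ell(V)\le1+\frac{CM^a}{\tau\eps^{q+a}}\int_It_u^a\,du.$$
The constant $C$ depends only on $\X,q,k$ and $\kappa$.
\end{lemma}

\begin{proof}
\emph{Decomposition of one kernel.} A nonnegative $C^2$ function on $\R^q$ with
bounded Hessian has a Lipschitz square root \citep{Glaeser}. Let $\Lambda$ be a
Lipschitz constant of $\sqrt\kappa$ for the maximum norm.

For each $t\in\{1,2,4,\dots\}$ and $j\ge0$, use \eqref{eq:KT} to fix an ordered
$2^{-j}\eps$-net of $\{\|g\|\le tM\}$. For $g=F_u$, let $g_j$ be the first point
within $2^{-j}\eps$ of $g$ in the net indexed by $(t_u,j)$. Put
$$s=\sqrt\kappa\Big(\frac{y-g(x)}\eps\Big),\qquad
s_j=\Big[\sqrt\kappa\Big(\frac{y-g_j(x)}\eps\Big)-3\Lambda2^{-j}\Big]_+,\qquad
s_{-1}=0.$$
For $j\ge0$ we have $(s-4\Lambda2^{-j})_+\le s_j\le(s-2\Lambda2^{-j})_+$. Hence $s_j$
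increases to $s$, and
$0\le s_j^2-s_{j-1}^2\le2s(s-s_{j-1})\le C2^{-j}s$.

The function $E_\iota=\eps^{-q}(s_j^2-s_{j-1}^2)$ depends only on the label
$\iota=\iota(u,j)=(t_u,j,g_j,g_{j-1})$, where the last entry is omitted if $j=0$. We
have shown that
\begin{equation}\label{eq:atoms}
E_\iota\ge0,\qquad\sum_{j\ge0}E_{\iota(u,j)}=K_{F_u},\qquad
E_{\iota(u,j)}^2\le C4^{-j}\eps^{-q}K_{F_u}.
\end{equation}

\emph{The code.} Consider all labels that arise from some curve. To a label with
first entries $(t,j)$ assign
$$\ell_\iota=C'(2^jtM/\eps)^a,\qquad\omega_\iota=\tau\eps^q2^{j(1+a/2)}.$$
There are at most $\exp\{C(2^jtM/\eps)^a\}$ such labels. Since $M/\eps\ge1$, a large
$C'$ ensures $\sum_\iota e^{-\ell_\iota}\le1/2$.

The code consists of the functions $\sum_\iota n_\iota\omega_\iota E_\iota$, indexed
by the finitely supported sequences $(n_\iota)$ of nonnegative integers. Their
lengths are $1+\sum_\iota n_\iota\ell_\iota$. This is a code, because
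$e^{-1}\prod_\iota(1-e^{-\ell_\iota})^{-1}\le2/e$.

\emph{Sampling.} For a label $\iota$ of level $j$, let
$\pi_\iota=|\{u\in I:\iota(u,j)=\iota\}|$. Let the $n_\iota$ be independent Poisson
variables with means $\pi_\iota/\omega_\iota$, and put
$V=\sum_\iota n_\iota\omega_\iota E_\iota$. Then
$$\mathbf E\sum_\iota n_\iota\ell_\iota
=\frac{C'M^a}{\tau\eps^{q+a}}\sum_{j\ge0}2^{j(a/2-1)}\int_It_u^a\,du.$$
The series converges because $a<2$. Likewise $\mathbf E\sum_\iota n_\iota<\infty$, so
$V$ belongs to the code almost surely. By \eqref{eq:atoms},
$\mathbf EV=\sum_\iota\pi_\iota E_\iota=p_I$ and
$$\mathbf{Var}\,V=\sum_\iota\pi_\iota\omega_\iota E_\iota^2
\le C\tau\sum_{j\ge0}2^{j(a/2-1)}\int_IK_{F_u}\,du\le C\tau p_I.$$
\end{proof}

\begin{lemma}[Approximation by networks]\label{lem:net}
For every sample and every $G\in\G_M$, we have
$\inf_{\varphi\in\Hyp_M}\Loss_n^R(\varphi)\le\Loss_n^R(G)$. If $\sup_u\|G_u\|<T$, the
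infimum may be restricted to networks with $\sup_u\|\varphi_u\|<T$.
\end{lemma}

\begin{proof}
Since $\delta>0$ and $\kappa$ is bounded and continuous, the loss is continuous under
convergence in measure of $u\mapsto G_u\in C(\X;\R^q)$. It suffices to approximate
$G$ in this sense while keeping the strict norm constraints.

Fix $\eta>0$. The measurable map $u\mapsto(G_u,\|G_u\|)$ takes values in the
separable space $C(\X;\R^q)\times\R$. So there are finitely many disjoint compact
sets $B_i$, of total measure at least $1-\eta$, on each of which this map oscillates
by at most $\eta$. Pick $u_i\in B_i$ and put $g_i=G_{u_i}$. Choose continuous
functions $\chi_i:[0,1]^q\to[0,1]$ with disjoint supports and $\chi_i=1$ on $B_i$.
If their supports are close enough to the $B_i$, then
$$\sum_i\|g_i\|\int\chi_i\le\int\|G_u\|\,du+2\eta.$$
For small $\eta$, the generator $\sum_ig_i(x)\chi_i(u)$ therefore satisfies the
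strict constraints. It converges to $G$ in measure as $\eta\to0$.

Next, replace $g_i$ by $x\mapsto\int g_i(\lambda x+(1-\lambda)x')\gamma(x')\,dx'$,
where $\lambda<1$ and $\gamma$ is a smooth density supported in the interior of $\X$.
By convexity of $\X$, this function is smooth near $\X$ and has norm at most
$\|g_i\|$. It tends to $g_i$ uniformly as $\lambda\to1$.

Finally, under Assumption~\ref{a:act}, networks with one hidden layer approximate any
smooth function, together with its derivatives up to order $k$, uniformly on compact
sets \citep[Theorem~4.1]{Pinkus}. Approximate the smoothed $g_i$ in this way, and
approximate the $\chi_i$ uniformly. The result is a CPFN that satisfies the strict
constraints.
\end{proof}

\end{document}
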